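# Exact and efficient inference for the generalized correlation coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-stage spatial sign correlation yields confidence intervals for the correlation of an elliptical distribution that are asymptotically valid whatever the generator (Dürre and Vogel, 2016). We show that the approximation can be removed entirely, at no first-order cost. In every dimension there are intervals whose coverage equals the nominal level, for every sample size and every continuous elliptical distribution, with centre, scales and generator unknown. Their length attains the semiparametric efficiency bound at each of these distributions. No moment or smoothness assumptions are made. The proof rests on a necessary and sufficient condition, valid in any dominated model, for an asymptotically linear statistic to be equivalent to an exactly normal one. We also obtain exact $\chi^2$ tests for polynomial hypotheses on the shape matrix. In contrast, if the distribution is symmetric about an unknown centre and only its spatial signs are assumed to be elliptical, no exact test has any power to detect a change of shape.

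*Keywords:* elliptical distribution; nuisance parameter; semiparametric efficiency; similar test; spatial sign correlation

*MSC:* 62H20; 62G15; 62G20

## 1. Introduction

A distribution $F$ on $\mathbb R^p$, $p\ge2$, is *continuous elliptical* with centre $\mu$, positive definite shape matrix $V=(v_{ij})$ and generator $g$ if it has the density
$$\det(V)^{-1/2}\,g\{(x-\mu)^TV^{-1}(x-\mu)\}.$$
We write $\mathscr E_p$ for the class of all such distributions, with $\mu$, $V$ and $g$ unrestricted. Given a random sample $X_1,\dots,X_n$ from $F\in\mathscr E_p$, we want a confidence interval for the *generalized correlation coefficient*
$$\rho=v_{12}/\sqrt{v_{11}v_{22}}.$$

The law of the spatial sign $s(X-\mu)=(X-\mu)/|X-\mu|$ depends on $V$ but not on $g$. Dürre, Vogel and Fried (2015) used this fact to estimate $\rho$ for $p=2$. For the two-stage version $\hat\rho_{\sigma,n}$ of their estimator, in which the marginal scales and the centre are estimated first, Dürre and Vogel (2016) proved that
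$$\sqrt n(\hat\rho_{\sigma,n}-\rho)\xrightarrow{d}N\big(0,(1-\rho^2)^2+(1-\rho^2)^{3/2}\big).\tag{1}$$
They also found a transformation $h$ for which $\sqrt n\{h(\hat\rho_{\sigma,n})-h(\rho)\}$ is asymptotically standard normal. In their simulations the resulting intervals are close to the nominal level even for $n=10$. This raises two questions. Can the coverage be made exactly right on all of $\mathscr E_p$, as Fisher (1915) made possible at the normal distribution? If so, how much length does this cost?

The exact methods known to us either fix the nuisance parameters or lose efficiency. Archakov (2026) gives exact intervals when the centre is known and the marginal scales are equal; with estimated scales his results are asymptotic. The signed-rank tests of Hallin and Paindaveine (2006) are efficient at a chosen generator, and they are exactly distribution-free when the centre and the whole shape are specified. The general theory connecting distribution-freeness and efficiency (Hallin and Werker, 2003; Hallin, Werker and Zhou, 2026) likewise removes the unknown density at a given value of the Euclidean parameter. One can also apply the randomized binomial interval of Stevens (1950) to the concordance indicators of $\lfloor n/2\rfloor$ disjoint pairs. That interval is exact on $\mathscr E_p$, but its efficiency at the standard normal distribution is only $2/\pi^2\approx0.20$.

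To describe the best length one can hope for, let $R=\{(X-\mu)^TV^{-1}(X-\mu)\}^{1/2}$, and let
$$\mathcal I=\sup\big\{(E\,a'(\log R))^2:\ a\in C_c^\infty(\mathbb R),\ E\,a(\log R)^2\le1\big\}$$
be the Fisher information for location of $\log R$. It is finite if and only if $\log R$ has an absolutely continuous density $f_*$ with $\int f_*'^2/f_*<\infty$, and it then equals this integral (Huber, 1981, Section 4.4). Put
$$\sigma_*^2=\frac{p(p+2)}{p^2+\mathcal I}\,(1-\rho^2)^2,\tag{2}$$
which is read as $0$ if $\mathcal I=\infty$. For smooth generators this is the semiparametric efficiency bound for $\rho$ (Bickel, 1982; Hallin, Oja and Paindaveine, 2006).

Our main result (Theorem 3) is that a single sequence of intervals has coverage exactly $1-\alpha$ for all $n$ and all $F\in\mathscr E_p$, and has length
$$2z_{1-\alpha/2}\,\sigma_*/\sqrt n+o_P(n^{-1/2})$$
at every $F\in\mathscr E_p$. Here $z_\gamma=\Phi^{-1}(\gamma)$, and $\Phi$ and $\varphi$ denote the standard normal distribution function and density. Moreover, the asymptotic interval of any regular estimator, including $\hat\rho_{\sigma,n}$, can be made exact by moving its endpoints by $o_P(n^{-1/2})$.

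**Remark 1.**

(I) Several ingredients have precedents. Similar tests were built from unbiased estimators of zero by Wijsman (1958) and Linnik (1968), in exponential families with polynomial constraints. Adaptation by means of a small pilot sample follows Bickel (1982).

For the mean of a bounded variable, Romano and Wolf (2000) gave efficient conservative intervals. Martinez-Taboada and Ramdas (2026) obtain such intervals from a martingale that imitates a Gaussian experiment, and the preprint *Leave-one-out testing by betting* (2027) obtains exact coverage with efficient length. Our Lemma A1 is a multivariate device of this type, and we claim no novelty for what it implies about bounded means. The contribution here is to determine when a semiparametric problem can be reduced to that case without loss, and to prove that the elliptical one can.

(II) The results are existence theorems. The coverage statements are identities for finite $n$. The length statements are pointwise in $F$ and come without a rate, and with the crude tuning used in the proof the intervals are informative only for large $n$. They also depend on the order of the observations, to an asymptotically negligible extent.

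Section 2 contains the results, and Section 3 compares limiting interval lengths. The proofs are collected in the Appendix.

## 2. Exact and asymptotic results

We begin without any ellipticity. Let $\mathscr P$ be a family of distributions on $\mathbb R^p$ dominated by a $\sigma$-finite measure, and let $\theta:\mathscr P\to(-1,1)^d$ be a parameter. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(F)$, and $L^2_0(F)$ for the subspace of functions with mean zero. The $j$th component of a vector $x$ is $x^{(j)}$. An estimator $\hat\theta_n$ is *asymptotically linear* at $F$, with influence function $\ell\in L_0^2(F)^d$, if
$$\sqrt n(\hat\theta_n-\theta)=n^{-1/2}\sum_{i=1}^n\ell(X_i)+o_P(1).$$

A *kernel* is a bounded measurable function $k$ of finitely many observations. Their number is the degree of $k$, and $E_Fk$ is the mean of $k$ under independent sampling from $F$. The kernel is *unbiased for* $\theta$ if $E_Fk=\theta(F)$ for all $F\in\mathscr P$. Its *projection* at $F$ is
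$$k^F(x)=\sum_i\{E_F(k\mid X_i=x)-E_Fk\},$$
which is the influence function of the associated $U$-statistic.

Let $\mathcal G(F)$ be the $L^2(F)$-closure of the projections of all kernels unbiased for $\theta$. Let $\mathcal N(F)$ be the corresponding closure for the real kernels unbiased for $0$. Then $\mathcal N(F)$ is a closed linear space, and $\mathcal G(F)$, if not empty, is a translate of $\mathcal N(F)^d$.

Let $U$ be uniform on $(0,1)$ and independent of the sample. An *exact pivot* is a sequence of functions $Z_n(r)=Z_n(X_1,\dots,X_n,U,r)$, $r\in[-1,1]^d$, such that
$$Z_n(\theta(F))\sim N(0,I_d)\qquad\text{for all }n\text{ and all }F\in\mathscr P.$$
For $d=1$ we call it *monotone* if it is continuous and nonincreasing in $r$. A monotone exact pivot defines the confidence bounds
$$L_n(\gamma)=\inf\{r\in[-1,1]:Z_n(r)\le -z_\gamma\},\qquad 0<\gamma<1,$$
where $\inf\emptyset=1$. These are nondecreasing in $\gamma$. The event $\theta<L_n(\gamma)$ is the same as $Z_n(\theta)>-z_\gamma$, and $\theta\le L_n(\gamma)$ implies $Z_n(\theta)\ge-z_\gamma$. Hence
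$$P\{\theta<L_n(\gamma)\}=P\{\theta\le L_n(\gamma)\}=\gamma.\tag{3}$$

**Theorem 1.** *Suppose that $\theta$ has an unbiased kernel.*

*(I) For every sequence of estimators $\hat\theta_n$ there is an exact pivot, monotone if $d=1$, with the following property. Let $F\in\mathscr P$ be any distribution at which $\hat\theta_n$ is asymptotically linear with influence function $\ell\in\mathcal G(F)$, and put $\Omega=E_F\ell\ell^T$. If $\Omega$ is nonsingular, then*
$$Z_n(\theta)=\Omega^{-1/2}\sqrt n(\hat\theta_n-\theta)+o_P(1).\tag{4}$$
*If $d=1$, then for every $\gamma$, and also when $\Omega=0$,*
$$L_n(\gamma)=\hat\theta_n+z_\gamma\sqrt{\Omega/n}+o_P(n^{-1/2}).\tag{5}$$

*(II) If $d=1$, there is an estimator that is asymptotically linear at every $F\in\mathscr P$, with the element of least norm of $\mathcal G(F)$ as its influence function.*

*(III) Let $\theta\equiv0$, and let $\hat\theta_n$ be asymptotically linear at $F\in\mathscr P$ with influence function $\ell$ and nonsingular $\Omega$. If some exact pivot satisfies (4) at $F$, then $\ell\in\mathcal N(F)^d$.*

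The case $\theta\equiv0$ is the general testing problem, with $\mathscr P$ as the null hypothesis and $\sqrt n\,\hat\theta_n$ as the test statistic. Parts (I) and (III) then give a criterion: *an asymptotically linear test statistic is equivalent to an exactly normal one if and only if its influence function lies in $\mathcal N(F)^d$.* The equivalence extends to contiguous alternatives, so local power is preserved.

For $d=1$ the pivot is built as follows. A pilot sample selects an unbiased kernel, and the rest of the sample is cut into blocks. The $i$th block gives a small number $\xi_i$, proportional to its $U$-statistic minus $r$. Starting from a standard normal $W_0$, one solves successively
$$\Phi(W_i)-\xi_i\{\varphi(W_i)-\varphi(c)\}_+=\Phi(W_{i-1}),\tag{6}$$
where $c$ is a truncation level. If the $\xi_i$ have mean zero, every $W_i$ is exactly standard normal. The last one is $Z_n(r)$.

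We now determine $\mathcal N(F)$ for $\mathscr P=\mathscr E_p$. Since the generator may be irregular, we define scores in the weak sense. A function $\zeta\in L^2(F)$ is the *score* of the affine vector field $v(x)=Bx+\beta$ if
$$E_F(\zeta w)=E_F(v\cdot\nabla w)\qquad\text{for all }w\in C_c^\infty(\mathbb R^p).\tag{7}$$
A field has at most one score, and it may have none. Call a function *radial* if it depends on $x$ only through $(x-\mu)^TV^{-1}(x-\mu)$. The *tangent space* $\mathcal T(F)$ consists of the sums of a score and a radial element of $L^2_0(F)$.

Let $\psi(V)$ be a smooth, scale-free function of the shape. We call $\ell\in L_0^2(F)$ a *gradient* of $\psi$ if it is orthogonal to all radial functions in $L^2(F)$ and
$$\langle\ell,\zeta\rangle=\frac{d}{dt}\psi\big(e^{tB}Ve^{tB^T}\big)\Big|_{t=0}$$
whenever $\zeta$ is the score of $Bx+\beta$. An estimator of $\psi$ is *regular* at $F$ if it is asymptotically linear and its influence function is a gradient. For smooth generators this is the classical characterization of regular asymptotically linear estimators (Bickel et al., 1993, Section 3.3).

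**Theorem 2.** *Let $\mathscr P=\mathscr E_p$ and $F\in\mathscr E_p$. Then $\mathcal N(F)$ is the orthogonal complement of $\mathcal T(F)$ in $L^2_0(F)$. The parameter $\tau=(2/\pi)\arcsin\rho$ has an unbiased kernel, and for $\theta=\tau$ the set $\mathcal G(F)$ consists of all gradients of $\tau$.*

In the elliptical model, therefore, exactness demands nothing beyond regularity. This gives our central result.

**Theorem 3.** *Let $p\ge2$. In each of the two cases below there are statistics $L_n(\gamma)\in[-1,1]$, nondecreasing in $\gamma\in(0,1)$, such that*
$$P_F\{\rho<L_n(\gamma)\}=P_F\{\rho\le L_n(\gamma)\}=\gamma\qquad\text{for all }n,\ \gamma\text{ and }F\in\mathscr E_p.\tag{8}$$
*For $n\ge6$ they involve no auxiliary randomization.*

*(I) Given any estimators $\hat\rho_n$, the statistics can be chosen so that*
$$L_n(\gamma)=\hat\rho_n+z_\gamma\,\sigma/\sqrt n+o_P(n^{-1/2})\tag{9}$$
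*at every $F$ at which $\hat\rho_n$ is regular, where $\sigma^2$ is its asymptotic variance at $F$.*

*(II) They can be chosen so that (9) holds at every $F\in\mathscr E_p$, with an everywhere regular estimator and with $\sigma=\sigma_*$ from (2). No regular estimator has a smaller asymptotic variance.*

**Remark 2.**

(I) The interval $[L_n(\alpha/2),L_n(1-\alpha/2)]$ has coverage exactly $1-\alpha$, with equal tails, and $L_n(1/2)$ is exactly median unbiased. At normal distributions the interval of part (II) has the same limiting length as Fisher's. Yet it keeps its exact level at Cauchy and all other continuous elliptical distributions.

(II) Identity (8) remains true if the $X_i$ are independent with a common centre and shape but different generators. The elliptical laws with given $\mu$ and $V$ form a convex set, so by polarization a symmetric kernel unbiased for $\tau$ stays unbiased. The proof of (8) then goes through unchanged. By conditioning, this covers scalar stochastic volatility that is independent of the innovations.

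(III) Exactness holds for any block size and any unbiased kernel, and explicit kernels are plentiful. Let $\hat V$ be any almost surely positive definite, affine equivariant scatter estimator, with correlation coefficient $\hat\rho$. Then
$$E_F\arcsin\hat\rho=\arcsin\rho\qquad\text{for all }F\in\mathscr E_p.$$
To see this, draw $D\sim N(0,\hat V)$ given the data. By equivariance, $s(D)$ is distributed as the spatial sign of an $N(0,V)$ vector. Now compute $E\operatorname{sign}(D^{(1)}D^{(2)})$ by Sheppard's formula, both conditionally and unconditionally. For the sample correlation under normality, the identity is Harley's theorem (Daniels and Kendall, 1958).

Part (I) of Theorem 3 applies to the estimator from which we started.

**Corollary 1.** *Let $p=2$. There are statistics satisfying (8) such that*
$$L_n(\gamma)=h^{-1}\{h(\hat\rho_{\sigma,n})+z_\gamma/\sqrt n\}+o_P(n^{-1/2})$$
*at every $F$ at which the assumptions of Dürre and Vogel (2016, Theorem 2) hold.*

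The method also extends to other hypotheses on the shape. Let $Q_1,\dots,Q_d$ be nonconstant homogeneous polynomials in the entries of $V$. Put $\psi_j(V)=Q_j(V/\operatorname{tr}V)$ and $\psi=(\psi_1,\dots,\psi_d)^T$, and let $\mathscr H=\{F\in\mathscr E_p:\psi(V)=0\}$. Examples are sphericity, vanishing partial correlations, elliptical graphical models and the tetrad constraints of factor analysis.

**Corollary 2.** *For any shape estimators $\hat V_n$ there are statistics that are exactly $\chi^2_d$ distributed for all $n$ and all $F\in\mathscr H$, and that equal*
$$n\,\psi(\hat V_n)^T\Omega^{-1}\psi(\hat V_n)+o_P(1)$$
*at every $F\in\mathscr H$ at which the $\psi_j(\hat V_n)$ are regular with nonsingular asymptotic covariance matrix $\Omega$.*

One might expect that the distribution-freeness of the spatial signs is all that these results need. This is not so. Fix a shape $V_0$. Let $\mathscr D(V_0)$ consist of the distributions with a bounded density such that, for some $\mu$,

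- $X-\mu$ and $\mu-X$ have the same law, and
- $s(X-\mu)$ is distributed as the spatial sign of an $N(0,V_0)$ vector.

This is a symmetric version of the elliptical directions model of Randles (1989). On this class the spatial sign covariance matrix is exactly distribution-free when the centre is known. It is asymptotically distribution-free when the centre is suitably estimated (Dürre, Vogel and Tyler, 2014).

**Theorem 4.** *If a possibly randomized statistic of $X_1,\dots,X_n$ has the same law under all $F\in\mathscr D(V_0)$, then it has this law under every centrally symmetric distribution with a density. Likewise, a test with rejection probability $\alpha$ throughout $\mathscr D(V_0)$ has rejection probability $\alpha$ at every $F\in\mathscr E_p$, whatever its shape.*

## 3. Numerical comparison

Table 1 lists the limits of $\sqrt n$ times the length of 95% intervals for $p=2$. The entries are computed from the asymptotic variances and are not simulation results. For the bivariate $t_\nu$ distribution, (2) gives $\sigma_*^2=(1-\rho^2)^2(\nu+4)/(\nu+2)$.

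| Interval | Exact on $\mathscr E_2$ | normal | $t_5$ | $t_3$ |
|---|---|---|---|---|
| Moment correlation, kurtosis estimated | no | 3.92 / 2.94 | 6.79 / 5.09 | $\infty$ |
| Two-stage spatial sign | no | 5.54 / 4.32 | 5.54 / 4.32 | 5.54 / 4.32 |
| Disjoint pairs | yes | 8.71 / 7.11 | 8.71 / 7.11 | 8.71 / 7.11 |
| Corollary 1 | yes | 5.54 / 4.32 | 5.54 / 4.32 | 5.54 / 4.32 |
| Theorem 3 (II) | yes | 3.92 / 2.94 | 4.44 / 3.33 | 4.64 / 3.48 |

*Table 1. Limiting scaled lengths for $\rho=0$ / $\rho=0.5$.*

For $p=2$ we always have $\sigma_*^2\le2(1-\rho^2)^2$, which is at most the variance in (1). The exact interval of Theorem 3 (II) is thus, in the limit, never longer than the approximate spatial sign interval.

## 4. Conclusion

In the elliptical model the centre, the marginal scales and the generator can all be eliminated exactly from inference on the correlation, without loss of first-order efficiency. The same holds for tests of polynomial hypotheses on the shape. Theorem 1 gives the reason and applies to other models: what matters is the supply of bounded unbiased estimators of zero. Ellipticity provides enough of them, whereas elliptical directions do not. We have not determined the smallest possible order of the remainder in (9), nor studied small-sample tuning or the behaviour under contamination.

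## Appendix A. Proofs

We first define the $d$-dimensional version of (6). Let $N\ge3$, $M\ge1$, $c=\log N$ and
$$\chi(z)=\big(1-e^{(|z|^2-c^2)/2}\big)_+,\qquad z\in\mathbb R^d.$$
For $0<|\xi|\le1/(4c)$ put $u=\xi/|\xi|$, and write $z=tu+y$ with $y\perp u$. Define $T_\xi(z)=t'u+y$, where $t'$ solves
$$\Phi(t')-|\xi|\,\varphi(t')\,\chi(t'u+y)=\Phi(t).\tag{A.1}$$
As a function of $t'$, the left-hand side is the distribution function of the positive density
$$\varphi(t')\big(1+|\xi|\,t'\,\mathbf 1\{|t'u+y|<c\}\big).\tag{A.2}$$
Hence the solution exists and is unique. Let $T_0$ be the identity. Given $W_0\sim N(0,I_d)$ and vectors $\eta_1,\dots,\eta_N$ that are independent of $W_0$ and satisfy $|\eta_i|\le M$, put
$$a_i=(i+16c^2M^2)^{1/2},\qquad W_i=T_{\eta_i/a_i}(W_{i-1}).$$

**Lemma A1.**

*(I) If the $\eta_i$ are independent with mean zero, then $W_i\sim N(0,I_d)$ for all $i$.*

*(II) If $d=1$, then $W_N$ is continuous in $(\eta_1,\dots,\eta_N)$ and nondecreasing in each $\eta_i$.*

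*(III) Let $N\to\infty$ with $M\le N^{1/8}$. For each $N$ let the $\eta_i$ be i.i.d., with $E\eta_1=O(N^{-1/2})$ and $\operatorname{Cov}\eta_1\to I_d$. Then $W_N=N^{-1/2}\sum_i\eta_i+o_P(1)$.*

*Proof.* (I) Let $Z\sim N(0,I_d)$. By (A.2), $T_\xi(Z)$ has density $1+\xi^Tz\,\mathbf 1\{|z|<c\}$ with respect to $N(0,I_d)$. Its average over an independent $\xi$ with mean zero is $1$. The claim follows by induction.

(II) For $d=1$ and either sign of $\xi$, (A.1) reduces to (6). The left-hand side of (6) is continuous, strictly increasing in $W_i$ and nonincreasing in $\xi_i$. So $T_\xi(z)$ is continuous and nondecreasing in both arguments.

(III) Suppose first that $E\eta_1=0$, and write $\Sigma=\operatorname{Cov}\eta_1$. With $z'=T_\xi(z)$ and $\delta=t'-t\ge0$, equation (A.1) reads
$$\int_0^\delta e^{t'x-x^2/2}\,dx=|\xi|\,\chi(z').$$
Let $|z'|\le c/2$. On $[0,2|\xi|]$ the integrand exceeds $1/2$ and equals $1+t'x+O(c^2x^2)$. It follows that $\delta\le2|\xi|$ and
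$$\delta+t'\delta^2/2=|\xi|+O\big(c^2|\xi|^3+|\xi|e^{-3c^2/8}\big).$$
Substituting this once into the quadratic term gives, with absolute constants,
$$T_\xi(z)=z+\xi-\tfrac12\xi\xi^Tz+O\big(c^2|\xi|^3+e^{-3c^2/8}\big).\tag{A.3}$$

By (I), the event $\max_{0\le i\le N}|W_i|\le c/2$ has probability tending to one. On this event, apply (A.3) at step $i$, multiply by $a_i$, use $a_i-a_{i-1}=1/(2a_i)+O(a_i^{-3})$, and sum over $i$. This yields
$$a_NW_N=a_0W_0+\sum_i\eta_i+\sum_i\frac{(\Sigma-\eta_i\eta_i^T)W_{i-1}}{2a_i}+(I_d-\Sigma)\sum_i\frac{W_{i-1}}{2a_i}+O(c^3M^3).$$
The second sum is a martingale with second moment $O(M^4\log N)=o(N)$. The third sum has expected norm $O(\sqrt N)$, and $\Sigma\to I_d$. Finally, $a_0$ and $c^3M^3$ are $o(\sqrt N)$, while $a_N/\sqrt N\to1$. This proves the claim for mean zero.

Now let $\eta_1$ have law $P$ with mean $\nu=O(N^{-1/2})$. Put $\Delta(\eta)=-\nu^T\Sigma^{-1}(\eta-\nu)$, so that $\sup_{|\eta|\le M}|\Delta(\eta)|\to0$. For large $N$, $dQ=(1+\Delta)\,dP$ is a probability measure with mean zero and covariance tending to $I_d$. So the claim holds under $Q^{\otimes N}$. Moreover
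$$E_Q(dP/dQ)^2=E_P(1+\Delta)^{-1}\le1+2E_P\Delta^2=1+O(1/N).$$
By the Cauchy–Schwarz inequality, events whose probability tends to zero under $Q^{\otimes N}$ have the same property under $P^{\otimes N}$. ∎

**Proof of Theorem 1.**

*Step 1: a countable supply of kernels.* Let $Q$ be a probability measure dominating $\mathscr P$. The unbiased kernels of a given degree $q$ and with a given integer bound form a separable subset of $L^1(Q^{\otimes q})$. A bounded sequence converging in this space converges in $L^2(F^{\otimes q})$ for every $F\in\mathscr P$, and its projections then converge in $L^2(F)$. Symmetrizing a kernel does not change its projection. Hence there are symmetric unbiased kernels $k_1,k_2,\dots$ whose projections are dense in $\mathcal G(F)$ for all $F\in\mathscr P$ simultaneously.

*Step 2: construction.* Fix an integer $m$, and let $C_m$ bound $|k_1|,\dots,|k_m|$. Write $K_j$ for the $U$-statistic of $k_j$ on a block of $b$ observations. Choose $b=b_m\ge m$ so large that, for all $j\le m$ and $F\in\mathscr P$,
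$$E_F\Big|\sqrt b(K_j-\theta)-b^{-1/2}\sum_{i=1}^bk_j^F(X_i)\Big|^2\le m^{-2},\qquad\sup|k_j^F|\le\sqrt b/m.\tag{A.4}$$
This is possible because, by the variance formula of Hoeffding (1948), the expectation is at most $1/b$ times a constant depending only on the degree and the bound of $k_j$. Put
$$\Omega_j=b\operatorname{Cov}_FK_j+m^{-1}I_d,\qquad D_j=E_F\min\{1,\sqrt b\,|K_j-\hat\theta_b|\},$$
where $\hat\theta_b$ is computed from the same block as $K_j$.

Let $\hat\Omega_j\succeq m^{-1}I_d$ and $\hat D_j$ be the empirical versions based on $H_m$ pilot blocks. All variables being averaged are bounded by constants depending only on $m$. By Chebyshev's inequality we can therefore choose $H_m$ such that the event
$$\mathcal A_m=\Big\{\max_{j\le m}\big(\|\hat\Omega_j-\Omega_j\|_{\rm op}+|\hat D_j-D_j|\big)\le m^{-2}\Big\}$$
has probability at least $1-1/m$ for every $F\in\mathscr P$. Let $J$ be the first minimizer of $\hat D_j$ over $j\le m$.

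There remain $N=\lfloor n/b\rfloor-H_m$ blocks, and $K_{J,i}$ denotes the value of $K_J$ on the $i$th of them. From $U$ generate, independently, $W_0\sim N(0,I_d)$ and vectors $\varepsilon_i$ uniform on $\{-1,1\}^d$. Put
$$Y_i=K_{J,i}+\varepsilon_i/\sqrt{mb},\qquad\eta_i(r)=\hat\Omega_J^{-1/2}\sqrt b\,(Y_i-r).$$
For $r\in[-1,1]^d$ we have $|\eta_i(r)|\le M_m:=\sqrt{mb}\,(C_m+2\sqrt d)$. Define $Z_n(r)$ as the value $W_N$ obtained from the $\eta_i(r)$ with $M=M_m$.

Take for $m=m(n)$ the largest integer with $\max(b_m,H_m,M_m)\le\log n$ and $N\ge3$. For the finitely many $n$ for which there is none, set $Z_n(r)=W_0$. Then $m\to\infty$, $Nb/n\to1$, and $M_m\le N^{1/8}$ eventually.

Given the pilot blocks, the $\eta_i(\theta)$ are independent with mean zero. By Lemma A1 (I) and (II), $Z_n$ is an exact pivot, and it is monotone if $d=1$.

*Step 3: the selected kernel.* Let $F$ and $\ell$ be as in (I). We claim that, for any deterministic sequence $j=j_m\le m$,
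$$D_j\to0\iff\|k_j^F-\ell\|\to0.\tag{A.5}$$
By (A.4) and asymptotic linearity,
$$\sqrt b(K_j-\hat\theta_b)=b^{-1/2}\sum_{i=1}^b(k_j^F-\ell)(X_i)+o_P(1).$$
Chebyshev's inequality gives the implication from right to left.

Conversely, suppose that along a subsequence one component of $k_j^F-\ell$ has norm bounded away from zero. By (A.4), for every $\epsilon>0$ and large $m$,
$$E\big[|k_j^F-\ell|^2;\ |k_j^F-\ell|>\epsilon\sqrt b\,\big]\le4E\big[|\ell|^2;\ |\ell|>\epsilon\sqrt b/2\,\big]\to0.$$
Lindeberg's theorem shows that this component of the sum, divided by its standard deviation, is asymptotically standard normal. So $D_j$ does not tend to zero, and (A.5) is proved.

Since $\ell\in\mathcal G(F)$, Step 1 and (A.5) give $\min_{j\le m}D_j\to0$. On $\mathcal A_m$ we have $D_J\le\min_{j\le m}D_j+2m^{-2}$. Hence $\|k_J^F-\ell\|\to0$ along every sequence of pilot outcomes in $\mathcal A_m$.

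*Step 4: proof of (I).* Since $P(\mathcal A_m)\to1$, we may argue conditionally on an arbitrary such sequence. By (A.4) and Step 3,
$$\hat\Omega_J\to\Omega,\qquad\operatorname{Cov}\eta_1(r)=\hat\Omega_J^{-1/2}\Omega_J\hat\Omega_J^{-1/2}=I_d+O(1/m).$$
Let $\bar Y$ be the mean of the $Y_i$. The difference between $\sqrt{Nb}(\bar Y-\theta)$ and $(Nb)^{-1/2}\sum\ell(X_i)$, where the sum runs over the observations in the $N$ blocks, has mean zero and variance tending to zero. Since $Nb/n\to1$, we obtain unconditionally
$$\sqrt{Nb}(\bar Y-\theta)=n^{-1/2}\sum_{i=1}^n\ell(X_i)+o_P(1).\tag{A.6}$$

Put $S_n=\hat\Omega_J^{-1/2}\sqrt{Nb}(\bar Y-\theta)=N^{-1/2}\sum_i\eta_i(\theta)$, which is $O_P(1)$. For fixed $t\in\mathbb R^d$, Lemma A1 (III) gives
$$Z_n\big(\theta+\hat\Omega_J^{1/2}t/\sqrt{Nb}\big)=S_n-t+o_P(1).$$
The case $t=0$ and (A.6) prove (4). For $d=1$, monotonicity makes this expansion uniform for $t$ in compact sets. Therefore
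$$L_n(\gamma)=\theta+\hat\Omega_J^{1/2}\{S_n+z_\gamma+o_P(1)\}/\sqrt{Nb},$$
and (5) follows from (A.6).

*Step 5: proof of (II).* Let $J$ minimize $\hat\Omega_j$ instead, and let $\ell_*$ be the element of least norm of the closed affine space $\mathcal G(F)$. By (A.4), $(b\operatorname{Var}K_j)^{1/2}$ and $\|k_j^F\|$ differ by at most $1/m$. Hence $\|k_J^F\|\to\|\ell_*\|$ on $\mathcal A_m$, and
$$\|k_J^F-\ell_*\|^2=\|k_J^F\|^2-\|\ell_*\|^2\to0.$$
The argument for (A.6) shows that the mean of the $K_{J,i}$ is asymptotically linear with influence function $\ell_*$.

*Step 6: proof of (III).* Fix $j$, and let $\tilde\ell$ be the $j$th component of $\Omega^{-1/2}\ell$. The kernel
$$k_n=E\{\sin Z_n^{(j)}(0)\mid X_1,\dots,X_n\}$$
is unbiased for zero. If $\zeta\in L_0^2(F)$ is orthogonal to $\mathcal N(F)$, then
$$0=n^{-1/2}\langle k_n^F,\zeta\rangle=E_F\Big[\sin Z_n^{(j)}(0)\cdot n^{-1/2}\sum_i\zeta(X_i)\Big]\longrightarrow e^{-1/2}\langle\tilde\ell,\zeta\rangle.$$
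The limit follows from (4), the bivariate central limit theorem and boundedness in $L^2$. Thus $\tilde\ell\in\mathcal N(F)$ for each $j$, and so $\ell\in\mathcal N(F)^d$. ∎

For the elliptical model we need two facts about scores. Let $\pi_t$ be the flow of $v(x)=Bx+\beta$, and let $F_t$ be the law of $\pi_t(X)$. It is elliptical with shape $e^{tB}Ve^{tB^T}$.

**Lemma A2.** *Let $F\in\mathscr E_p$.*

*(I) If $v$ has the score $\zeta$, then $E_F\zeta=0$, and $\frac d{dt}E_{F_t}k\,|_{t=0}=\langle k^F,\zeta\rangle$ for every real kernel $k$.*

*(II) Let $\mu=0$ and $V=I_p$. If $v$ has the score $\zeta$ and $O$ is orthogonal, then $Ov(O^Tx)$ has the score $\zeta(O^Tx)$. The even and odd parts of $\zeta$ are the scores of $Bx$ and $\beta$. The field $v$ has score $0$ if and only if $\beta=0$ and $B$ is antisymmetric.*

*Proof.* (I) We have $\frac d{dt}w(\pi_tx)=v(x)\cdot\nabla(w\circ\pi_t)(x)$. Applying (7) to $w\circ\pi_t$ and integrating gives
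$$F_t-F=\int_0^t(\zeta F)\circ\pi_r^{-1}\,dr.\tag{A.7}$$
The signed measure $\zeta F$ has a Lebesgue density, so the integrand is continuous in total variation. Hence $F_t=F+t\zeta F+o(t)$ in total variation. Both claims follow, the second by the product rule.

(II) The first claim is a change of variables in (7), and the second is its case $O=-I_p$. Antisymmetric linear fields generate rotations and so have score $0$.

Conversely, let $v$ have score $0$. Then so do the constant field $\beta$ and the linear field given by the symmetric part of $B$. By (A.7), their flows preserve $F$. But no linear combination $u^TX$, $u\ne0$, has a law invariant under a nontrivial translation or dilation. Hence $\beta=0$, and the symmetric part of $B$ has no nonzero eigenvalue. ∎

**Proof of Theorem 2.**

*Step 1: projections of unbiased kernels are gradients.* Let $k$ be a kernel with $E_Gk=\psi(V_G)$ for all $G\in\mathscr E_p$, where $V_G$ is the shape of $G$. If $a\in L^2_0(F)$ is bounded and radial, then $(1+ta)F$ is elliptical with shape $V$ for small $|t|$. Differentiating at $t=0$ gives $\langle k^F,a\rangle=0$, and this extends to unbounded $a$ by approximation. Together with Lemma A2 (I), this shows that $k^F$ is a gradient of $\psi$. The case $\psi=0$ gives $\mathcal N(F)\perp\mathcal T(F)$.

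*Step 2: determinantal kernels.* The model and both spaces are affine equivariant, so in this step and the next we take $\mu=0$ and $V=I_p$. For $w\in C_c^\infty(\mathbb R^p)$ and $G\in\mathscr E_p$, consider the linear functional
$$\Lambda_w^G(v)=E_G(v\cdot\nabla w)$$
on the $(p^2+p)$-dimensional space of affine fields. The functionals $\Lambda_w^G$ all vanish on the fields $V_GS(x-\mu_G)$ with $S$ antisymmetric, because the flows of these fields preserve $G$. These fields form a subspace of codimension $q=p(p+3)/2$. Thus, *for every elliptical $G$, any $q+1$ of the functionals $\Lambda_w^G$ are linearly dependent.*

By Lemma A2 (II), the common null space of the $\Lambda_w^F$ consists exactly of the antisymmetric linear fields. Choose a basis $v_1,\dots,v_q$ of a complement, and choose $w_1,\dots,w_q$ with $\Lambda^F_{w_i}(v_j)=\delta_{ij}$. Let
$$\mathcal W=\{w\in C_c^\infty(\mathbb R^p):\Lambda_w^F=0\}.$$
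For $w_0\in\mathcal W$ and $v_0(x)=Sx$ with $S$ antisymmetric, define the bounded kernel
$$k(x_0,\dots,x_q)=\det\big[(v_j\cdot\nabla w_i)(x_i)\big]_{i,j=0}^q.$$
The rows depend on different observations. Hence $E_Gk=\det[\Lambda^G_{w_i}(v_j)]=0$ for every $G\in\mathscr E_p$.

At $G=F$ the matrix of expectations is $\operatorname{diag}(0,1,\dots,1)$. Conditioning on the $i$th argument replaces only its $i$th row. For $i\ge1$ the determinant remains zero, and for $i=0$ it becomes $(v_0\cdot\nabla w_0)(x_0)$. Therefore
$$Sx\cdot\nabla w(x)\in\mathcal N(F)\qquad\text{for all }w\in\mathcal W\text{ and all antisymmetric }S.\tag{A.8}$$

*Step 3: these kernels suffice.* Let $\zeta\in L^2_0(F)$ be orthogonal to $\mathcal N(F)$. The space $\mathcal W$ is invariant under rotations. So, by (A.8), the function $t\mapsto E\{\zeta(X)w(e^{tS}X)\}$ has derivative zero everywhere when $w\in\mathcal W$. Every rotation is of the form $e^S$. Averaging over the rotation group gives
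$$\langle\zeta-\bar\zeta,w\rangle=0\qquad(w\in\mathcal W),$$
where $\bar\zeta$ is the rotational average of $\zeta$, which is radial.

For arbitrary $w\in C_c^\infty(\mathbb R^p)$, the function $w-\sum_{j=1}^q\Lambda_w^F(v_j)w_j$ belongs to $\mathcal W$. It follows that
$$\langle\zeta-\bar\zeta,w\rangle=\Lambda_w^F(v),\qquad v=\sum_{j=1}^q\langle\zeta-\bar\zeta,w_j\rangle\,v_j.$$
Thus $\zeta-\bar\zeta$ is the score of $v$, and $\zeta\in\mathcal T(F)$. With Step 1 we obtain $\mathcal N(F)^\perp=\mathcal T(F)$ in $L^2_0(F)$. This proves the first assertion, because $\mathcal N(F)$ is closed.

*Step 4: the parameter $\tau$.* The difference $D=X_1-X_2$ is continuous elliptical with centre $0$ and shape $V$. Hence Kendall's kernel $k_\tau=\operatorname{sign}(D^{(1)}D^{(2)})$ is unbiased for $\tau$ (Lindskog, McNeil and Schmock, 2003). By Step 1, $k_\tau^F$ is a gradient of $\tau$. The set of all gradients is therefore
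$$k_\tau^F+\mathcal T(F)^\perp=k_\tau^F+\mathcal N(F)=\mathcal G(F).\qquad∎$$

**Proof of Theorem 3.** Truncate $\hat\rho_n$ to $[-1,1]$, and apply Theorem 1 (I) with $\theta=\tau$ and $\hat\theta_n=(2/\pi)\arcsin\hat\rho_n$. By Theorem 2, the condition $\ell\in\mathcal G(F)$ holds wherever $\hat\rho_n$ is regular. Transform the bounds by $r\mapsto\sin(\pi r/2)$. Then (3) gives (8), and (5) with the delta method gives (9).

To remove the randomization, let $c_1,c_2,c_3$ be the ratios of the first two coordinates of $X_1-X_2$, $X_3-X_4$ and $X_5-X_6$. They are i.i.d. Cauchy with some location and scale. So $(c_1-c_2)/(c_1-c_3)$ has a continuous law that does not depend on $F$. Use its probability integral transform as $U$, and apply the construction to $X_7,\dots,X_n$. Omitting six observations does not affect an asymptotically linear expansion. This proves (I).

For (II), use the estimator of Theorem 1 (II). It remains to show that the least norm of a gradient of $\rho$ is $\sigma_*$. For any gradient $\ell$, this least norm equals
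$$\sup\{\langle\ell,\zeta\rangle:\zeta\in\mathcal T(F),\ \|\zeta\|\le1\}.\tag{A.9}$$

We work in the coordinates $Y=V^{-1/2}(X-\mu)=Ru$, where $u$ is uniform on the sphere and independent of $R$. It suffices to consider fields $By+\beta$ with $B$ symmetric. Such a field moves the shape to $V^{1/2}e^{2tB}V^{1/2}$. Let $e_1,e_2$ be the first two columns of $V^{1/2}$, scaled to unit length, so that $e_1^Te_2=\rho$. The derivative of $\rho$ along the field is $\operatorname{tr}(BC)$, where
$$C=e_1e_2^T+e_2e_1^T-\rho(e_1e_1^T+e_2e_2^T),\qquad\operatorname{tr}C=0,\qquad\operatorname{tr}C^2=2(1-\rho^2)^2.$$

By Lemma A2 (II), a score of $By+\beta$ splits into three orthogonal parts:

- its odd part, which is the score of $\beta$;
- its rotational average, which is the score of $(\operatorname{tr}B/p)\,y$;
- the remainder, which is the score of the traceless part of $B$.

The third part is orthogonal to all radial functions, and it is the only one that contributes to $\langle\ell,\zeta\rangle$. In (A.9) we may therefore restrict attention to scores of traceless symmetric $B$. For such $B$,
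$$\kappa:=E(u^TBu)^2=\frac{2\operatorname{tr}B^2}{p(p+2)},\qquad E|Bu|^2=\frac{p+2}2\,\kappa.$$

Suppose that some such $B\ne0$ has a score. Take $w=a(\log R)\,u^TBu$ with $a\in C_c^\infty(\mathbb R)$. Then $\|w\|^2=\kappa\,Ea(\log R)^2$ and
$$E(BY\cdot\nabla w)=E\big[a'(\log R)(u^TBu)^2+2a(\log R)\{|Bu|^2-(u^TBu)^2\}\big]=\kappa\,E\{a'(\log R)+p\,a(\log R)\}.$$
By (7), this is bounded in absolute value by a constant times $\|w\|$. Hence $\mathcal I<\infty$. Consequently, (A.9) is zero if $\mathcal I=\infty$.

If $\mathcal I<\infty$, the density of $Y$ is proportional to $|y|^{-p}f_*(\log|y|)$. Integration by parts shows that every traceless symmetric $B$ has the score
$$\{p-(f_*'/f_*)(\log R)\}\,u^TBu.$$
This holds first for test functions vanishing near the origin. It extends to all test functions by a cutoff at radius $\epsilon$, since $By$ times the gradient of the cutoff is uniformly bounded and supported in a shrinking ball. The squared norm of the score is $(p^2+\mathcal I)\kappa$. The supremum (A.9) is thus attained for $B$ proportional to $C$, and its square is
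$$\frac{p(p+2)\operatorname{tr}C^2}{2(p^2+\mathcal I)}=\sigma_*^2.\qquad∎$$

**Proof of Corollary 1.** Put $\omega=\sqrt{1-\rho^2}$. Let $A$ be the diagonal matrix of inverse marginal scales, so that $AVA$ has equal diagonal entries. The proof of Theorem 2 of Dürre and Vogel (2016) shows that $\hat\rho_{\sigma,n}$ is asymptotically linear with influence function
$$\ell=2\omega(1+\omega)(k-E_Fk),\qquad k(x)=s(A(x-\mu))^{(1)}\,s(A(x-\mu))^{(2)}.$$
We check that $\ell$ is a gradient of $\rho$.

The spatial sign is independent of $R$, so $\ell$ is orthogonal to the radial functions. Since $\ell$ is even about $\mu$, Lemma A2 (II) leaves only the fields $B(x-\mu)$ to be considered.

For a bivariate elliptical law with shape $W$, the spatial sign covariance matrix is $W^{1/2}/\operatorname{tr}W^{1/2}$ (Dürre, Vogel and Fried, 2015, Proposition 1). Its off-diagonal entry is $w_{12}/(\operatorname{tr}W+2\sqrt{\det W})$. Hence
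$$E_{F_t}k=\frac{\rho_t}{a_t+a_t^{-1}+2\sqrt{1-\rho_t^2}},$$
where $\rho_t$ is the correlation and $a_t$ the ratio of the marginal scales of $AX$ under $F_t$. Since $a_0=1$, the derivative at $t=0$ is $\dot\rho_0/\{2\omega(1+\omega)\}$. Lemma A2 (I) now gives $\langle\ell,\zeta\rangle=\dot\rho_0$ for the score $\zeta$ of the field.

So $\hat\rho_{\sigma,n}$ is regular, and Theorem 3 (I) applies. Finally, $1/h'(\rho)^2$ is the variance in (1), so the delta method gives the stated form. ∎

**Proof of Corollary 2.** We apply Theorem 1 (I) with $\mathscr P=\mathscr H$, $\theta\equiv0$ and $\hat\theta_n=\psi(\hat V_n)$, and take $|Z_n(0)|^2$ as the statistic. We must show that, for $F\in\mathscr H$, every gradient of $\psi_j$ lies in the space $\mathcal N(F)$ of the model $\mathscr H$. By Theorem 2 this space contains $\mathcal T(F)^\perp$, so it is enough to find one gradient in it.

Let $D=X_1-X_2$. For $w\in C_c^\infty(\mathbb R^p)$, antisymmetric $S$ and $G\in\mathscr E_p$, consider the linear functional
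$$W\mapsto E_G\{\nabla w(D)^TWSD\}$$
on the symmetric matrices. Its coefficients are expectations of kernels. It vanishes at $W=V_G$, because the flow of $V_GSx$ preserves the law of $D$.

Suppose that all these functionals vanish at $W$ for $G=F$. Apply Lemma A2 (II) to the law of $V^{-1/2}D$. It shows that $\tilde W\tilde S$ is antisymmetric for every antisymmetric $\tilde S$, where $\tilde W=V^{-1/2}WV^{-1/2}$. Thus the symmetric matrix $\tilde W$ commutes with all rotations, and $W$ is a multiple of $V$.

We can therefore choose $p(p+1)/2-1$ of the functionals that are linearly independent at $F$. Let $K(G)$ be the symmetric matrix whose coordinates are the signed maximal minors of their coefficient matrix at $G$. By Cramer's rule,
$$K(G)=\lambda(G)\,V_G/\operatorname{tr}V_G\qquad\text{for all }G\in\mathscr E_p,$$
where $\lambda(G)=\operatorname{tr}K(G)$ is continuous in total variation and $\lambda(F)\ne0$.

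A polynomial in expectations of kernels is the expectation of a kernel, as one sees by using disjoint observations for the factors. So there is a kernel $k$ with
$$E_Gk=Q_j(K(G))=\lambda(G)^{\deg Q_j}\,\psi_j(V_G)\qquad(G\in\mathscr E_p).$$
It is unbiased for zero on $\mathscr H$. Differentiate as in Step 1 of the proof of Theorem 2, and use $\psi_j(V)=0$. This shows that $\lambda(F)^{-\deg Q_j}k^F$ is a gradient of $\psi_j$. ∎

**Proof of Theorem 4.** It suffices to show that a kernel $k$ with mean zero on $\mathscr D(V_0)$ has mean zero at every centrally symmetric distribution with a density. Both assertions follow by taking for $k$ the conditional probability of an event given the sample, minus a constant. We use induction on the degree $n$ of $k$, the case of a constant being trivial. We may assume that $k$ is symmetric. Put
$$K(\mu,y_1,\dots,y_n)=2^{-n}\sum_{\varepsilon\in\{-1,1\}^n}k(\mu+\varepsilon_1y_1,\dots,\mu+\varepsilon_ny_n),$$
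$$\mathcal M_\mu(f_1,\dots,f_n)=\int K(\mu,y)\prod_if_i(y_i)\,dy,\qquad f_i\in L^1(\mathbb R^p).$$
The form $\mathcal M_\mu$ is bounded, multilinear, symmetric and continuous in $\mu$.

*Step 1: a differential equation.* Let $f_0$ be the $N(0,V_0)$ density, and let $f_1,\dots,f_n\in C_c^\infty(\mathbb R^p)$ be even. In polar coordinates, $\operatorname{div}(yf_i)=r^{1-p}\partial_r(r^pf_i)$, so this function puts zero mass on every cone with vertex $0$. Hence, for small $t_1,\dots,t_n$, every translate of $f_0+\sum_it_i\operatorname{div}(yf_i)$ is a density in $\mathscr D(V_0)$.

The mean of $k$ at such a density is a polynomial in the $t_i$ that vanishes near $0$. Its coefficient of $t_1\cdots t_n$ gives
$$\mathcal M_\mu(\operatorname{div}(yf_1),\dots,\operatorname{div}(yf_n))=0.$$
Since $K$ is even in each $y_i$, the same holds when the $f_i$ are not even. Therefore, in the sense of distributions,
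$$\prod_{i=1}^n(y_i\cdot\nabla_{y_i})\,K=0.\tag{A.10}$$

*Step 2: the spectrum of $K$.* Let $\hat K(\omega,\xi_1,\dots,\xi_n)$ be the Fourier transform of the bounded function $K$, taken as a tempered distribution. The summand of $K$ belonging to $\varepsilon$ is invariant under the shifts $(\mu,y_i)\mapsto(\mu+a,y_i-\varepsilon_ia)$, $a\in\mathbb R^p$. So, for any unit vector $u$, the support of $\hat K$ lies in the union of the hyperplanes
$$H_\varepsilon=\Big\{u\cdot\Big(\omega-\sum_i\varepsilon_i\xi_i\Big)=0\Big\}.$$
By (A.10), $\hat K$ solves $\prod_i(\xi_i\cdot\nabla_{\xi_i}+p)\hat K=0$. At the normal of $H_\varepsilon$, the principal symbol of this operator is a nonzero multiple of $\prod_i(u\cdot\xi_i)$. Thus all the hyperplanes are noncharacteristic in the open set $\mathcal O_u$ on which this product is nonzero.

Suppose that the support of $\hat K$ meets $\mathcal O_u$. Among the points of the intersection, choose one that lies on the fewest hyperplanes $H_\varepsilon$. By minimality, all nearby points of the support lie on the same hyperplanes. So the support is locally contained in a single noncharacteristic hyperplane.

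Holmgren's theorem (Hörmander, 1990, Theorem 8.6.5) states that a distribution solving a homogeneous linear equation with analytic coefficients, and vanishing on one side of a noncharacteristic hypersurface, vanishes near that hypersurface. This is a contradiction. Letting $u$ vary, we conclude that $\hat K$ vanishes wherever all $\xi_i$ are nonzero.

It follows that $\mathcal M_\mu(f_1,\dots,f_n)=0$ for all $\mu$ whenever each $\hat f_i$ belongs to $C_c^\infty(\mathbb R^p\setminus\{0\})$. Such functions are dense in $\{f\in L^1:\int f=0\}$ (Rudin, 1962, Section 2.6). Hence $\mathcal M_\mu$ vanishes whenever all its arguments have integral zero.

*Step 3: lowering the degree.* Let $F$ have a density symmetric about $\mu$. By Step 2,
$$\int k\,d\{F-N(\mu,t^2I_p)\}^{\otimes n}=0\qquad\text{for all }t>0.$$
As $t\to\infty$, the total variation distance between $N(\mu,t^2I_p)$ and $G_t=N(0,t^2I_p)$ tends to zero.

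For $j=1,\dots,n$, integrate $j$ arguments of $k$ against $G_t$. Along a sequence $t\to\infty$ that does not depend on $F$, the resulting functions have weak* limits $k_j\in L^\infty(\mathbb R^{p(n-j)})$. Expanding the product measure and passing to the limit gives
$$E_Fk=\sum_{j=1}^n(-1)^{j+1}\binom nj E_Fk_j$$
for every centrally symmetric $F$ with a density. The right-hand side is the mean of a kernel of degree $n-1$. This kernel has mean zero on $\mathscr D(V_0)$, so the induction hypothesis completes the proof. ∎
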